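# Products of random Fourier-Walsh matrices with inverted factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study products $A_1^\top F_2\cdots F_mA_{m+1}$ of weighted Fourier-Walsh matrices on $n$ random points, where each $F_i$ is either $A_iA_i^\top$ or $(I+A_iA_i^\top)^{-1}$. The length is fixed, the inner weight vectors have bounded Euclidean norm, and the uninverted factors have weights $O(n^{-1/2})$. We show that the bound of Zhu, Davis, Drusvyatskiy and Fazel on the expected product extends to this setting. With the outer matrices normalized by $n^{-1/2}$, every entry fluctuates by $O(n^{-1/2})$ in every $L_p$, $p<\infty$. The set families are arbitrary, so hypercontractivity and the Marchenko-Pastur law may both fail. We also prove that the Gaussian prediction for the variance of each Fourier coefficient of kernel ridge regression is an upper bound, up to a constant. This holds for every translation-invariant kernel on the hypercube, provided the ridge is at least a constant multiple of the kernel's trace.

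## 1 Introduction

Let $x^{(1)},\dots,x^{(n)}$ be independent uniform points of $\mathbb H^d=\{-1,1\}^d$. Each set $S\subseteq[d]$ gives a monomial $x^S=\prod_{s\in S}x_s$, and we write $\chi_S\in\{-1,1\}^n$ for its values on the sample. The *Fourier-Walsh matrix* $X_{\mathcal S}$ of a family $\mathcal S\subseteq 2^{[d]}$ has columns $\chi_S$ for $S\in\mathcal S$. Zhu, Davis, Drusvyatskiy and Fazel [1] observed that disjoint families satisfy

$$\left\|\mathbb E\left[\Big(\frac{X_{\mathcal S}^\top X_{\mathcal S'}}n\Big)\Big(\frac{X_{\mathcal S}^\top X_{\mathcal S'}}n\Big)^{\!\top}\right]\right\|_{\rm op}=\frac{|\mathcal S'|}{n}.\tag{1}$$

They extended this estimate to longer products, for families of bounded degree.

Regression, however, involves the inverse of a Gram matrix. Let $A=X_{\mathcal T}\,\mathsf{Diag}(w)$ for a third family $\mathcal T$, with $\|w\|_2=O(1)$, and put $R=(I+AA^\top)^{-1}$. Does (1) survive when $R$ is inserted, so that

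$$\left\|\mathbb E\left[\Big(\frac{X_{\mathcal S}^\top RX_{\mathcal S'}}n\Big)\Big(\frac{X_{\mathcal S}^\top RX_{\mathcal S'}}n\Big)^{\!\top}\right]\right\|_{\rm op}=O\Big(\frac{|\mathcal S'|}{n}\Big)\,?\tag{2}$$

The inequality $\|R\|_{\rm op}\le1$ bounds each $|\chi_S^\top R\chi_T|$ by $n$, whereas (2) requires order $\sqrt n$ for $S\neq T$.

One example shows why the usual tools do not settle the question. Take $n=2^k$, $\mathcal T=2^{[k]}$ and $w\equiv n^{-1/2}$. Then $(AA^\top)_{ij}$ indicates whether $x^{(i)}$ and $x^{(j)}$ agree in their first $k$ coordinates, so $AA^\top$ is a direct sum of all-ones blocks. Its norm tends to infinity in probability, and the Neumann series for $R$ diverges. Its eigenvalues are integers, so the Marchenko-Pastur law fails. Hypercontractivity fails too, since the monomials span the indicator of a subcube, whose $L_4$ norm is $n^{1/4}$ times its $L_2$ norm.

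We prove that (2) nevertheless holds for all families, and that any of the factors of a longer product may be inverted.

**Theorem 1 (Main result).** *Let $m\ge2$ and $B\ge 1$. Given families $\mathcal S_1,\dots,\mathcal S_{m+1}\subseteq2^{[d]}$ and weights $w^{(i)}\in\mathbb R_+^{\mathcal S_i}$, put $A_i=X_{\mathcal S_i}\mathsf{Diag}(w^{(i)})$ and*

$$M=A_1^\top F_2\cdots F_mA_{m+1}.$$

*Here each factor is either plain, $F_i=A_iA_i^\top$, or inverted, $F_i=(I+A_iA_i^\top)^{-1}$. Suppose that for $i=2,\dots,m$:*

1. **(bounded trace)** *$\|w^{(i)}\|_2^2\le B$;*
2. **(small plain weights)** *$n\|w^{(i)}\|_\infty^2\le B$ if $F_i$ is plain.*

*Write $\omega=\|w^{(1)}\|_\infty\|w^{(m+1)}\|_\infty$. Then $\mathbb EM_{ST}=0$ for $S\ne T$, and for every $p\in[2,\infty)$ all entries satisfy*

$$\|M_{ST}-\mathbb EM_{ST}\|_{L_p}\le C_{m,B,p}\,\sqrt n\,\omega.\tag{3}$$

*Moreover, let $j\in\{2,\dots,m\}$ satisfy $\mathcal S_1\cap\mathcal S_j\cap\mathcal S_{m+1}=\emptyset$, and let $M_j$ be the product obtained by setting $w^{(j)}=0$. Then*

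$$\|\mathbb EM-\mathbb EM_j\|_{\rm op}\le C_{m,B}\,n\|w^{(j)}\|_2^2\,\omega.\tag{4}$$

*In particular, if $F_j$ is plain, then $M_j=0$ and*

$$\|\mathbb EM\|_{\rm op}\le C_{m,B}\,|\mathcal S_j|\,\omega.\tag{5}$$

The constants do not depend on $n$, $d$ or the families. Condition 1 bounds the diagonal entries of $A_iA_i^\top$, and it is the only condition on an inverted factor. Such a factor may therefore contain weights of constant size, as the low frequencies of a kernel typically do.

To recover the main theorem of [1], take all factors plain. If the sets in $\mathcal S_i$ have size at most a constant $r_i$ and the weights are $O(n^{-1/2}\wedge d^{-r_i/2})$, then both conditions hold and (5) gives $O(d^{r_j})\,\omega$. To obtain (2), apply (4) with $F_2=F_4=R$ and $A_3=\epsilon X_{\mathcal S'}$ for small $\epsilon$, and cancel $\epsilon^2$. The choice $R=I$ shows that the orders in (3)–(5) cannot be improved in general.

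The main step is to show that the coordinates of $F_2\cdots F_m\chi_S$ have bounded moments of every order. We reveal the sample one point at a time and apply a Grönwall argument to the conditional expectations of their powers. The resulting constants grow rapidly with $B$, and we obtain nothing for inverses without a ridge.

### 1.1 Related literature

The closest work is [1], whose path expansion applies to polynomials in the Gram matrices. Its authors study kernel regression on the hypercube in [2].

Since $A^\top RA=I-(I+A^\top A)^{-1}$, estimate (3) includes an entrywise bound for the resolvent of a sample covariance matrix. For linear images of vectors with independent coordinates, such bounds follow from the laws of Knowles and Yin [3]. Fan, Ma, Paquette and Wang [4, Theorem 2.10] obtain the error $n^{-1/2+o(1)}$ away from the spectrum when quadratic forms in the features concentrate. Ma and Misiakiewicz [5] reach local spectral scales under the same hypothesis, and Louart [6] gives bounds in terms of moments of centered quadratic forms. These works identify a deterministic equivalent and allow general test vectors, which we do not. They do not give (3), because quadratic forms need not concentrate here. In the example above, the normalized feature vector is uniform on an orthonormal basis.

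Precise results for kernel regression with dependent features [7, 8] assume hypercontractivity of the leading eigenfunctions. Mourtada and Rosasco [10] use exchangeability and rank-one updates to bound the total risk for bounded features. Simon, Dickens, Karkada and DeWeese [9] predict the variance of each individual coefficient from a Gaussian universality ansatz. To our knowledge, neither (2) nor the corresponding variance bound was known for arbitrary families.

Our fluctuation estimate follows Efron and Stein [11] and uses Burkholder's inequality [12]. Applying a variance inequality to successive powers is a classical way to bound moments [13]. The reduction of a variance bound to a fourth moment of the solution of a random linear system parallels the work of Gloria and Otto in homogenization [14]. The additional ingredient here is Proposition 1, which needs neither a small coupling constant nor spatial decay.

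Section 2 fixes notation, and Section 3 develops the tools. Section 4 proves Theorem 1. Section 5 sharpens (3) for a single inverse and applies it to kernel ridge regression.

## 2 Notation

We write $\|\cdot\|_p$ for vector norms and $\|\xi\|_{L_p}=(\mathbb E|\xi|^p)^{1/p}$ for random variables, always with $p<\infty$. The diagonal part of a square matrix $Q$ is $\Delta(Q)$. Conditional expectation given $x^{(1)},\dots,x^{(k)}$ is $\mathbb E_k$. Unless stated otherwise, $C$ depends only on $m$, $B$ and the order of the moment being estimated, and may change from line to line.

For $\mu=(\mu_S)_{S\subseteq[d]}$ with nonnegative entries, set

$$K_\mu=\sum_S\mu_S\chi_S\chi_S^\top,\qquad R_\mu=(I+K_\mu)^{-1}.$$

A *letter* is either $R_\mu$ with $\|\mu\|_1\le B$, or $K_\mu$ with $\|\mu\|_1\le B$ and $n\|\mu\|_\infty\le B$. A *word* is a product of at most $m$ letters, the empty product being $I$. The factors in Theorem 1 are letters, and the transpose of a word is a word.

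We evaluate these objects on samples of every size $N\in[n]$, keeping $\mu$ fixed. A *vector statistic* $v$ assigns a vector in $\mathbb R^N$ to each sample of size $N$, in such a way that permuting the points permutes the coordinates. A *matrix statistic* is defined likewise, with rows and columns permuted together.

Let $v^{\setminus j}\in\mathbb R^N$ be $v$ computed without the $j$th point, with a zero inserted in position $j$. For $N=1$ this is zero. For matrices, we insert a zero row and column. The *deletion matrix* $D(v)$ is the matrix statistic with columns

$$D(v)e_j=v-v^{\setminus j}.$$

## 3 Preliminary results

We collect four elementary lemmas and then prove the moment estimate on which the paper rests.

**Lemma 1 (Translation symmetry).** *Let $W$ be a word, and let $S,S',T\subseteq[d]$ with $S\ne S'$. Then*

$$\mathbb E[\chi_S^\top W\chi_{S'}]=0,\qquad \mathbb E[(\chi_T^\top W\chi_S)(\chi_T^\top W\chi_{S'})]=0,$$

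*and $|(W\chi_S)_1|$ is independent of $x^{(1)}$.*

*Proof.* Multiply all sample points coordinatewise by a fixed $z\in\mathbb H^d$. This preserves their law, leaves $W$ unchanged, and multiplies $\chi_S$ by $z^S$. Choosing $z$ with $z^Sz^{S'}=-1$ proves the two identities. The same invariance shows that $|(W\chi_S)_1|$ depends only on the coordinatewise products $x^{(1)}x^{(i)}$ for $i\ge2$. These are jointly independent of $x^{(1)}$. ∎

**Lemma 2 (Deleting a point from an inverse).** *If $R=R_\mu$ and $\|\mu\|_1\le B$, then*

$$\frac1{1+B}\le R_{jj}\le1,\qquad \|Re_j\|_2\le1,\qquad R^{\setminus j}=R-\frac{Re_je_j^\top R}{R_{jj}}.$$

*For $i\ne j$, the number $\theta_{ij}=|R_{ij}|/\sqrt{R_{ii}R_{jj}}$ satisfies $1-\theta_{ij}\ge \frac1{2(1+B)}$.*

*Proof.* We have $0\prec R\preceq I$, and Cauchy-Schwarz gives $1\le R_{jj}(I+K_\mu)_{jj}\le(1+B)R_{jj}$. The expression for $R^{\setminus j}$ is the Schur complement formula. Applying the diagonal bound to the smaller sample gives

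$$2(1-\theta_{ij})\ge1-\theta_{ij}^2=R^{\setminus j}_{ii}/R_{ii}\ge(1+B)^{-1}.\qquad∎$$

**Lemma 3 (Fluctuations from one deletion).** *Let $\xi$ be a symmetric function of $x^{(1)},\dots,x^{(n)}$, and let $\xi'$ be a function of $x^{(2)},\dots,x^{(n)}$. For $p\ge2$,*

$$\|\xi-\mathbb E\xi\|_{L_p}\le C_p\sqrt n\,\|\xi-\xi'\|_{L_p}.$$

*Proof.* Obtain $\xi'_k$ from $\xi'$ by swapping $x^{(1)}$ and $x^{(k)}$. It does not depend on $x^{(k)}$, so

$$\eta_k:=(\mathbb E_k-\mathbb E_{k-1})\xi=(\mathbb E_k-\mathbb E_{k-1})(\xi-\xi'_k).$$

Hence $\|\eta_k\|_{L_p}\le2\|\xi-\xi'\|_{L_p}$. Burkholder's inequality [12] states that martingale differences satisfy $\|\sum_k\eta_k\|_{L_p}\le C_p\|(\sum_k\eta_k^2)^{1/2}\|_{L_p}$. The triangle inequality in $L_{p/2}$ finishes the proof. ∎

Plain factors need not be bounded in operator norm, so we measure matrices by normalized traces. For a matrix statistic $Q$ and $q\ge2$, put

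$$[Q]_q=\max_{N\in[n]}\Big(\frac1N\,\mathbb E\operatorname{tr}(Q^\top Q)^{q/2}\Big)^{1/q}.$$

Call $Q$ *tame* if, for every $q$, this is bounded by a constant depending only on $q,m,B$. Thus $\mathsf{Diag}(v)$ is tame exactly when $\|v_1\|_{L_q}\le C$ for every $q$ and every sample size.

**Lemma 4 (Tame matrices).** *Every letter is tame. If $Q$ and $Q'$ are tame, then so are $Q+Q'$, $QQ'$, $Q^\top$ and $\Delta(Q)$. At every sample size,*

$$\mathbb E\|Qe_1\|_2^q\le[Q]_q^q.\tag{6}$$

*Proof.* The norm $[\cdot]_q$ is invariant under transposition, and Hölder's inequality for Schatten norms gives $[QQ']_q\le[Q]_{2q}[Q']_{2q}$. By Jensen's inequality, $\|Qe_i\|_2^q\le e_i^\top(Q^\top Q)^{q/2}e_i$. Averaging over $i$ and using exchangeability proves (6), which also shows that $\Delta(Q)$ is tame.

Inverted letters are contractions. For a plain letter and an integer $q\ge1$, Appendix A proves

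$$\mathbb E\operatorname{tr}K_\mu^q\le(qB)^qN.\tag{7}$$

Noninteger orders follow because $[\cdot]_q$ increases with $q$. ∎

The next proposition passes from a moment of order $p$ to one of order $2p$. Its third condition is essential. It says that, up to an error, at least one of two coordinates stays comparable to both when the other point is deleted.

**Proposition 1 (Moment doubling).** *For $p\ge2$ and $\beta\ge1$ there are constants $\delta\in(0,\frac12]$ and $C$, depending only on $p$ and $\beta$, with the following property.*

*Let $U$ be a vector statistic and let $\rho,h$ be symmetric matrix statistics, all with nonnegative entries. Put $H_i=\|he_i\|_2$ and $Z_{ij}=\min\{U_i,U_i^{\setminus j}\}$. Suppose that for every sample and all $i\ne j$:*

1. **(bounded influence)** *$\|\rho e_i\|_2\le\beta$;*
2. **(stability)** *$|U_i-U_i^{\setminus j}|\le\rho_{ij}U_j+h_{ij}$;*
3. **(no double cancellation)** *$U_i+U_j\le\beta\big(\max\{Z_{ij},Z_{ji}\}+h_{ij}\big)$.*

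*Fix $N\in[n]$ and $\sigma\ge0$. If $\|\mathbb E_1U_1^p\|_{L_2}\le\sigma^p$ and $\|H_1\|_{L_{2p}}\le\sigma$ at all sample sizes in $[\delta N,N]$, then $\|U_1\|_{L_{2p}}\le C\sigma$ at sample size $N$.*

*Proof.* Constants in this proof depend only on $p$ and $\beta$. Define $G_{ij}=U_i^{p/2-1}(\rho_{ij}U_i+h_{ij})$, with $0^0=1$. Condition 1 and Young's inequality give the first of the bounds

$$\sum_jG_{ij}^2\le C(U_i^p+H_i^p),\qquad\sum_jh_{ij}^{2p}\le H_i^{2p},\tag{8}$$

and the second is immediate.

*Step 1: one deletion.* We claim that for $i\neq j$,

$$\big|U_i^p-(U_i^{\setminus j})^p\big|\le C\big(h_{ij}^p+Z_{ij}^{p/2}G_{ij}+Z_{ji}^{p/2}G_{ji}\big).\tag{9}$$

Let $z=\max\{Z_{ij},Z_{ji}\}$. The three conditions imply

$$U_i+U_i^{\setminus j}\le C(z+h_{ij}),\qquad|U_i-U_i^{\setminus j}|\le C(\rho_{ij}z+h_{ij}).$$

By the mean value theorem, the left side of (9) is at most $C(z+h_{ij})^{p-1}(\rho_{ij}z+h_{ij})$. If $z\le h_{ij}$, this is at most $Ch_{ij}^p$. Otherwise it is at most $Cz^{p/2}\cdot z^{p/2-1}(\rho_{ij}z+h_{ij})$. Since either $z=Z_{ij}\le U_i$ or $z=Z_{ji}\le U_j$, inequality (9) follows.

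*Step 2: revealing one point.* Write $\Phi=U_1^p$ and $\Phi^{\setminus k}=(U_1^{\setminus k})^p$. For $k\ge1$ and $l\ge0$, define

$$\psi(k,l)=\mathbb E\big[(\mathbb E_k\Phi)^2\big]\qquad\text{at sample size }k+l.$$

Thus $k$ points are revealed and $l$ are hidden. We want to bound $\psi(N,0)=\mathbb EU_1^{2p}$.

Let $k\ge2$. The variable $\mathbb E_{k-1}\Phi$ is the best $L_2$ approximation of $\mathbb E_k\Phi$ by a function of the first $k-1$ points. Since $\mathbb E_k\Phi^{\setminus k}$ is also such a function,

$$\psi(k,l)-\psi(k-1,l+1)=\mathbb E\big[(\mathbb E_k\Phi-\mathbb E_{k-1}\Phi)^2\big]\le\mathbb E\big[(\mathbb E_k[\Phi-\Phi^{\setminus k}])^2\big].$$

Insert (9). Its last two terms contribute equally, because swapping $x^{(1)}$ and $x^{(k)}$ commutes with $\mathbb E_k$. For its first term, use Jensen's inequality, exchangeability and (8). We obtain

$$\psi(k,l)-\psi(k-1,l+1)\le\frac{C\,\mathbb EH_1^{2p}}{k+l-1}+C\,\mathbb E\Big[\big(\mathbb E_k[Z_{1k}^{p/2}G_{1k}]\big)^2\Big].\tag{10}$$

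We estimate the last term in two ways, using the two upper bounds on $Z_{1k}$.

*Step 3: the last points.* Suppose that $k+l=N$ and $k\ge2$. By Jensen's inequality and $Z_{1k}\le U_1$, the last expectation in (10) is at most

$$\mathbb E[\Phi G_{1k}^2]=\frac1{N-1}\sum_{j=2}^N\mathbb E[\Phi G_{1j}^2]\le\frac C{N-1}\,\mathbb E[\Phi(\Phi+H_1^p)].$$

So the right side of (10) is at most $\frac{C_1}N(\psi(N,0)+\sigma^{2p})$, for some $C_1=C_1(p,\beta)\ge1$. Set

$$\delta=\frac1{2C_1},\qquad l_0=\lfloor\delta N\rfloor,\qquad k_0=N-l_0\ge1.$$

Summing over $k_0<k\le N$ and rearranging gives

$$\psi(N,0)\le2\psi(k_0,l_0)+\sigma^{2p}.\tag{11}$$

*Step 4: the remaining points.* Suppose that $2\le k\le k_0$ and $l_0\le l\le N-k$. At sample size $k+l$, put $Y=\mathbb E_k\Phi^{\setminus k}$. This variable depends only on the first $k-1$ points, and $\mathbb EY^2=\psi(k-1,l)$. Conditional Cauchy-Schwarz and $Z_{1k}\le U_1^{\setminus k}$ give

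$$\mathbb E\Big[\big(\mathbb E_k[Z_{1k}^{p/2}G_{1k}]\big)^2\Big]\le\mathbb E\big[Y\,\mathbb E_kG_{1k}^2\big]=\mathbb E[YG_{1k}^2].$$

Permuting the points $k,\dots,k+l$ leaves $Y$ unchanged. Therefore (8) yields

$$\begin{aligned}\mathbb E[YG_{1k}^2]&=\frac1{l+1}\sum_{j=k}^{k+l}\mathbb E[YG_{1j}^2]\le\frac C{l+1}\,\mathbb E\big[Y(\mathbb E_{k-1}\Phi+H_1^p)\big]\\&\le\frac C{l+1}\big(\psi(k-1,l)+\psi(k-1,l+1)+\sigma^{2p}\big).\end{aligned}$$

For $1\le k\le k_0$, let $\Psi_k=\sigma^{2p}+\max_{l_0\le l\le N-k}\psi(k,l)$. In the range considered above we have $k+l-1\ge l+1>\delta N$, so (10) becomes

$$\Psi_k\le\Big(1+\frac C{\delta N}\Big)\Psi_{k-1}\qquad(2\le k\le k_0).$$

The hypothesis gives $\Psi_1\le2\sigma^{2p}$. Hence $\psi(k_0,l_0)\le2e^{C/\delta}\sigma^{2p}$, and (11) proves the proposition. ∎

## 4 Proof of Theorem 1

We bound the moments of $(W\chi_S)_1$ by induction on the length of the word $W$, and then apply Lemma 3.

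**Applying one letter.** Let $v$ be a vector statistic, let $F$ be a letter, and put $u=Fv$ and $D=D(v)$. Define

$$P=\begin{cases}I&\text{if }F=K_\mu,\\ F\,\Delta(F)^{-1}&\text{if }F=R_\mu.\end{cases}$$

The matrix $P$ is tame by Lemma 2. In both cases,

$$u^{\setminus j}=Fv^{\setminus j}-(Fv^{\setminus j})_j\,Pe_j.$$

For a plain letter this just sets the $j$th coordinate to zero. For an inverted letter it is the formula for $R^{\setminus j}$ in Lemma 2. Substituting $Fv^{\setminus j}=u-FDe_j$ gives

$$D(u)=P\,\mathsf{Diag}(u)+J,\qquad\text{where}\quad J=FD-P\,\Delta(FD).\tag{12}$$

**Claim 1.** *Let $U_i=|u_i|$ and $h_{ij}=|J_{ij}|+|J_{ji}|$. For a suitable $\rho$, the three conditions of Proposition 1 hold with $\beta=4(1+B)^{3/2}$.*

*Proof.* By (12), $|U_i-U_i^{\setminus j}|\le|P_{ij}|U_j+h_{ij}$. If $F$ is plain, take $\rho=0$. Conditions 1 and 2 are clear. Condition 3 follows by adding $U_i\le Z_{ij}+h_{ij}$ and $U_j\le Z_{ji}+h_{ij}$.

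If $F=R$ is inverted, take $\rho_{ij}=(1+B)|R_{ij}|$. Lemma 2 gives conditions 1 and 2. Condition 3 is symmetric in $i$ and $j$, so we may assume that $U_i/\sqrt{R_{ii}}\ge U_j/\sqrt{R_{jj}}$. Then

$$U_j\le\sqrt{1+B}\,U_i,\qquad|P_{ij}|U_j=\theta_{ij}\sqrt{R_{ii}/R_{jj}}\;U_j\le\theta_{ij}U_i.$$

The second inequality gives $Z_{ij}\ge(1-\theta_{ij})U_i-h_{ij}$. By Lemma 2, $U_i\le2(1+B)(Z_{ij}+h_{ij})$. Together with the first inequality, this proves condition 3. ∎

**Induction on the length.** The error $J$ in (12) involves only the deletion matrix of the previous vector $v$. We can therefore control moments and deletion matrices together.

**Claim 2.** *Let $W$ be a word of length $r$, and let $v=W\chi_S$. Then $\mathsf{Diag}(v)$ is tame, and*

$$D(v)=\sum_{t=0}^rW_t\Lambda_t\tag{13}$$

*for some words $W_t$ of length at most $r$ and tame diagonal matrix statistics $\Lambda_t$.*

*Proof.* For $r=0$ we have $D(\chi_S)=\mathsf{Diag}(\chi_S)$. Assume the claim for $v$, and let $u=Fv$. By (13) and Lemma 4, both $D=D(v)$ and $J$ are tame. By (6), the variable $H_1\le\|Je_1\|_2+\|J^\top e_1\|_2$ has bounded moments of every order, at every sample size.

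We first bound $\alpha=\max_{N\in[n]}\|u_1\|_{L_2}$. If $F$ is inverted, then $\|u\|_2\le\|v\|_2$, and exchangeability gives $\alpha\le C$. If $F=K_\mu$, write

$$u_1=(FD)_{11}+\sum_T\mu_T\,(\chi_T)_1\,\chi_T^\top v^{\setminus1}.$$

The first term is bounded in $L_2$ by Lemma 4. The numbers $\chi_T^\top v^{\setminus1}$ do not depend on $x^{(1)}$. By Parseval's identity in $x^{(1)}$, the second moment of the sum is

$$\sum_T\mu_T^2\,\mathbb E\big[(\chi_T^\top v^{\setminus1})^2\big]\le\frac Bn\,\mathbb E\langle v^{\setminus1},K_\mu v^{\setminus1}\rangle=\frac Bn\,\mathbb E\langle v^{\setminus1},u^{\setminus1}\rangle\le C\alpha.$$

Thus $\alpha\le C+C\sqrt\alpha$, and again $\alpha\le C$.

Lemma 1 gives $\mathbb E_1|u_1|^p=\mathbb E|u_1|^p$. By Claim 1, we may apply Proposition 1 successively with $p=2,4,8,\dots$, each time at every sample size. It follows that $\mathsf{Diag}(u)$ is tame.

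Finally, (12) reads

$$D(u)=FD+P\big(\mathsf{Diag}(u)-\Delta(FD)\big).$$

The first term is $\sum_t(FW_t)\Lambda_t$. The second is $I$ or $F$ times a tame diagonal matrix. This proves (13) for $u$. ∎

**Fluctuations of the entries.** Work at sample size $n$, and let $v=W\chi_S$. The variable $\chi_T^\top v$ is symmetric in the sample, and $\chi_T^\top v^{\setminus1}$ does not depend on $x^{(1)}$. By (13),

$$\chi_T^\top v-\chi_T^\top v^{\setminus1}=\sum_{t=0}^r(W_t^\top\chi_T)_1\,(\Lambda_t)_{11}.$$

Each $W_t^\top$ is a word. So Claim 2 and Cauchy-Schwarz bound this sum by $C$ in $L_p$. Lemma 3 now gives

$$\big\|\chi_T^\top W\chi_S-\mathbb E[\chi_T^\top W\chi_S]\big\|_{L_p}\le C\sqrt n\tag{14}$$

for every word $W$ and all $S,T$. Since $M_{ST}=w_S^{(1)}w_T^{(m+1)}\chi_S^\top F_2\cdots F_m\chi_T$, this proves (3). Lemma 1 gives $\mathbb EM_{ST}=0$ for $S\ne T$.

**The expected product.** Lemma 1 also applies to $M_j$. Hence $\mathbb E[M-M_j]$ is supported on the positions $(S,S)$ with $S\in\mathcal S_1\cap\mathcal S_{m+1}$, and its operator norm is its largest absolute entry.

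If $F_j$ is inverted, then $F_j-I=-A_jA_j^\top F_j$. For either type of factor, there are therefore words $W,W'$ such that

$$M-M_j=\pm A_1^\top W(A_jA_j^\top)W'A_{m+1}.$$

Fix $S\in\mathcal S_1\cap\mathcal S_{m+1}$. Every $T\in\mathcal S_j$ differs from $S$, so $\chi_S^\top W\chi_T$ and $\chi_T^\top W'\chi_S$ have mean zero. Cauchy-Schwarz and (14) give

$$\big|\mathbb E[M-M_j]_{SS}\big|\le\omega\sum_{T\in\mathcal S_j}(w_T^{(j)})^2\,\|\chi_S^\top W\chi_T\|_{L_2}\|\chi_T^\top W'\chi_S\|_{L_2}\le Cn\|w^{(j)}\|_2^2\,\omega.$$

This is (4). For a plain factor we have $n\|w^{(j)}\|_2^2\le B|\mathcal S_j|$, which gives (5). ∎

## 5 Sharpening Theorem 1 for a single inverse

For a single inverse, the fluctuations are smaller at frequencies with large weights. This has a direct meaning in regression.

Fix a ridge $\lambda>0$. Every translation-invariant positive semidefinite kernel on $\mathbb H^d$ can be written as $k(x,z)=\lambda\sum_S\mu_Sx^Sz^S$ with $\mu\ge0$. Let $f=\sum_Sf_Sx^S$ be any target, and observe $y_i=f(x^{(i)})+\varepsilon_i$. The errors are centered, have variance $\tau^2$, and are independent of each other and of the sample.

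Kernel ridge regression minimizes $\sum_i(g(x^{(i)})-y_i)^2+\lambda\|g\|_k^2$ over the reproducing kernel Hilbert space of $k$. Its solution has Fourier coefficients $\hat f_T=\mu_T\chi_T^\top R_\mu y$. Put

$$\ell_S=\frac{n\mu_S}{1+n\mu_S}.$$

**Theorem 2.** *Suppose that $\lambda\ge k(x,x)/B$, or equivalently $\|\mu\|_1\le B$. For all $S,T\subseteq[d]$ and $p\ge2$,*

$$\big\|\chi_T^\top R_\mu\chi_S-\mathbb E[\chi_T^\top R_\mu\chi_S]\big\|_{L_p}\le C_{B,p}\sqrt n\,(1-\ell_S)(1-\ell_T).\tag{15}$$

*Every coefficient of the estimator satisfies*

$$\frac{\tau^2}{(1+B)^2}\cdot\frac{\ell_T^2}n\ \le\ \operatorname{Var}(\hat f_T)\ \le\ C_B\,\frac{\ell_T^2}n\Big(\tau^2+\sum_S(1-\ell_S)^2f_S^2\Big).\tag{16}$$

*If $\tau=0$, then all $2^d$ coefficients are controlled simultaneously:*

$$\Big\|\max_T|\hat f_T-\mathbb E\hat f_T|\Big\|_{L_p}\le C_{B,p}\,n^{1/p-1/2}\sum_S(1-\ell_S)|f_S|.\tag{17}$$

For comparison, the Gaussian ansatz of [9] predicts the variance

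$$\frac{L_T^2}{n-\sum_SL_S^2}\Big(\tau^2+\sum_S(1-L_S)^2f_S^2\Big),\qquad\text{where}\quad L_S=\frac{\mu_S}{\mu_S+\kappa},\quad\sum_SL_S+\frac1\kappa=n.$$

Here $1\le n\kappa\le1+B$ and $1/\kappa\le n-\sum_SL_S^2\le n$. So the prediction agrees with the right side of (16) up to factors depending only on $B$. It is therefore always an upper bound up to a constant. It gives the exact order whenever $\tau^2$ is at least a constant multiple of $\sum_S(1-\ell_S)^2f_S^2$.

*Proof.* Write $R=R_\mu$. At sample size $N$, let

$$K'=K_\mu-\mu_S\chi_S\chi_S^\top,\qquad R'=(I+K')^{-1},\qquad a=\chi_S^\top R'\chi_S\in(0,N].$$

The Sherman-Morrison formula gives $R\chi_S=R'\chi_S/(1+\mu_Sa)$. We also have $\|R'\chi_S\|_2^2\le a$ and $1+\mu_Sa\ge\frac aN(1+N\mu_S)$. Hence

$$\|R\chi_S\|_2^2\le\frac{N^2}{a(1+N\mu_S)^2}\le\frac{\chi_S^\top(I+K')\chi_S}{(1+N\mu_S)^2},$$

where the last step is Cauchy-Schwarz. Since $\mathbb E[(\chi_S^\top\chi_T)^2]=N$ for $T\ne S$, the last numerator has mean at most $N(1+B)$. This proves the case $p=2$ of

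$$\|(R\chi_S)_1\|_{L_p}\le\frac{C_{B,p}}{1+N\mu_S}\qquad\text{for all }N\in[n].\tag{18}$$

For $v=\chi_S$ the matrix $D(v)$ is diagonal, so $J=0$ in (12). Thus Claim 1 holds with $h=0$. Moreover, $1+N'\mu_S\ge\delta(1+N\mu_S)$ whenever $N'\ge\delta N$. Proposition 1 therefore extends (18) from $p$ to $2p$, and hence to all $p$.

At sample size $n$, identity (12) gives

$$\chi_T^\top D(R\chi_S)e_1=\frac{(R\chi_T)_1(R\chi_S)_1}{R_{11}}.$$

Estimate (15) follows from (18), Cauchy-Schwarz, and Lemmas 2 and 3.

For fixed $T$, Lemma 1 shows that the variables $\chi_T^\top R\chi_S$ are uncorrelated as $S$ varies. Consequently,

$$\operatorname{Var}(\hat f_T)=\mu_T^2\Big(\tau^2\,\mathbb E\|R\chi_T\|_2^2+\sum_Sf_S^2\operatorname{Var}(\chi_T^\top R\chi_S)\Big).$$

The upper bound in (16) follows from (15), (18) and $\mu_T(1-\ell_T)=\ell_T/n$. For the lower bound, Cauchy-Schwarz and Jensen's inequality give

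$$\big(n\,\mathbb E\|R\chi_T\|_2^2\big)^{1/2}\ge\mathbb E[\chi_T^\top R\chi_T]\ge\frac{n^2}{\mathbb E[\chi_T^\top(I+K_\mu)\chi_T]}\ge\frac n{1+B+n\mu_T}\ge\frac{n(1-\ell_T)}{1+B}.$$

Finally, if $\tau=0$, then (15) and the triangle inequality give

$$\|\hat f_T-\mathbb E\hat f_T\|_{L_p}\le C_{B,p}\,\ell_T\,n^{-1/2}\sum_S(1-\ell_S)|f_S|.$$

Sum the $p$th powers over $T$ and use $\sum_T\ell_T^p\le n\|\mu\|_1\le nB$ to obtain (17). ∎

## A Proof of inequality (7)

We use the standard closed-walk expansion. With $i_{q+1}=i_1$,

$$\operatorname{tr}K_\mu^q=\sum_{i_1,\dots,i_q\in[N]}\ \sum_{S_1,\dots,S_q}\ \prod_{t=1}^q\mu_{S_t}(\chi_{S_t})_{i_t}(\chi_{S_t})_{i_{t+1}}.$$

Fix a tuple $(i_1,\dots,i_q)$ with $s$ distinct values. These values are the vertices of a connected multigraph whose $t$th edge joins $i_t$ to $i_{t+1}$ and carries the label $S_t$. The product of signs has mean one if, at every vertex, the labels of the incident non-loop edges have empty symmetric difference. Otherwise it has mean zero.

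Choose a spanning tree. Removing its leaves one at a time shows that, in any nonzero term, the labels off the tree determine the $s-1$ labels on it. The tuple therefore contributes at most

$$\|\mu\|_\infty^{s-1}\|\mu\|_1^{q-s+1}\le B^qn^{1-s}$$

to the expectation. There are at most $q^q$ patterns of equalities among $i_1,\dots,i_q$, and a pattern with $s$ classes is realized by at most $N^s$ tuples. Since $N^sn^{1-s}\le N$, inequality (7) follows. ∎
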